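# Actuator Placement with Lyapunov Gramians: Bounds on the Required Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Actuators for a stable linear network are often selected with the infinite-horizon controllability Gramian, although control must be completed in finite time. We ask how long the horizon must be for this Gramian to give the correct reachable volume. The answer is governed by a spectral time $\tau$, equal to $-2\,\mathrm{tr}(A^{-1})$ when the system matrix $A$ has real eigenvalues. It can be $2n$ times the slowest time constant, where $n$ is the network size. First, for every stable network, we prove explicit bounds showing that horizons sufficiently above $\tau$ serve all actuator sets, while horizons sufficiently below $\tau/k$ serve no set of $k$ actuators. Next, we consider a uniformly random rotation of a fixed matrix with simple eigenvalues. Under quantitative conditions on $k$ and on the separation and conditioning of the eigenvalues, all sets of $k$ actuators have a sharp threshold at $\tau/k$, with high probability. For real eigenvalues and fixed $k$, under a stronger condition of the same kind, the transition follows the $k$-th power of the Tracy–Widom distribution. Finally, we construct networks in which the infinite-horizon Gramian selects an exponentially suboptimal pair of actuators at horizons just below $\tau$.

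## I. Introduction

Large networks are usually controlled through a small fraction of their states, and the choice of these states determines the energy that control requires. A standard criterion for this choice is the volume of the set of states reachable with unit energy, which is measured by the determinant of the controllability Gramian [1], [2]. In particular, Tzoumas, Rahimian, Pappas and Jadbabaie [1] give algorithms that select few actuators subject to a bound on this volume over a prescribed horizon $T$.

Finite-horizon Gramians are expensive to compute. For stable systems, [1] therefore suggests using solutions of Lyapunov equations, which correspond to $T=\infty$. For a symmetric system, the two Gramians are close in norm after a few time constants. However, a determinant is sensitive to relative errors in the smallest eigenvalues, and closeness in norm does not control these.

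In this paper, we determine how long the horizon must be for the substitution to be accurate. We identify a time $\tau$ that depends only on the eigenvalues of the network. Then, we prove that the reachable volume of any controlling set of $k$ actuators saturates between $\tau/k$ and $\tau$, up to explicit error terms (Theorem 1). These terms do not involve the eigenvectors or the conditioning of the Gramian.

Next, we locate the typical network within this range. We prescribe a stable matrix with simple eigenvalues and rotate it at random. If $k$ is not too large, and the eigenvalues are neither extremely close nor extremely ill-conditioned, then all sets of $k$ actuators saturate at the earliest possible time, $\tau/k$ (Theorem 2). For real eigenvalues and fixed $k$, we also find the shape of the transition (Theorem 3). It is that of $k$ decoupled single-input systems that share the spectrum equally, even though every actuator excites every mode.

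The dependence of control energy on the horizon is studied in [3], [4]. Recent work treats actuator design across horizons for the smallest Gramian eigenvalue [5], and infinite-horizon limits of Gramian-based scores [6]. Our question concerns the time at which the limit becomes accurate, uniformly over actuator sets and as the network grows.

Three other lines of work are close to our proofs. Spectral bounds on functions of a contraction through Blaschke products appear in [7], [8], and our sufficient horizon follows that approach. For undamped vector-valued exponentials, the critical observation time is known to lie between the scalar one and its $k$-th part [9], [10]; Theorem 1 is a damped, finite-dimensional counterpart for determinants. Finally, for one actuator and real eigenvalues, our determinant ratio is a last-passage percolation distribution, whose Tracy–Widom asymptotics Johansson obtained for particular parameter sequences [11], [12]. To our knowledge, the determinant bound below $\tau/k$, and the threshold and profile for $k\ge2$, are new.

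Section II sets up the problem and collects background. Section III treats arbitrary stable networks, and Section IV randomly rotated ones. Section V concludes, and the Appendix contains the example of a wrong selection.

## II. Problem Formulation

*Notation.* We write $X^\top$ for the transpose, $X^*$ for the adjoint, and $\|\cdot\|$ for Euclidean, $L^2$ and operator norms. The letter $i$ is the imaginary unit. The operator $P_T$ multiplies a function of time by the indicator of $[0,T]$. Determinants of operators are Fredholm determinants.

### A. Actuator Placement Model

Consider the system $\dot x=Ax+B_\Delta u$, where $A\in\mathbb R^{n\times n}$. The *actuator set* is $\Delta\subseteq\{1,\dots,n\}$, and $B_\Delta$ consists of the corresponding columns of the identity.

**Assumption 1.** The eigenvalues $\lambda_1,\dots,\lambda_n$ of $A$, listed with multiplicity, satisfy $a_j\equiv-\mathrm{Re}\,\lambda_j>0$. We set $\alpha\equiv\min_j a_j$.

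The finite-horizon and Lyapunov Gramians are
$$W_\Delta(T)\equiv\int_0^Te^{At}B_\Delta B_\Delta^\top e^{A^\top t}\,dt,\qquad G_\Delta\equiv W_\Delta(\infty).$$
We call $\Delta$ *controlling* if $G_\Delta\succ0$. The two problems of [1], posed over controlling sets, are
$$\text{minimize }|\Delta|\quad\text{subject to }\log\det W_\Delta(T)^{-1}\le E,\tag{I}$$
$$\text{minimize }\log\det W_\Delta(T)^{-1}\quad\text{subject to }|\Delta|\le k.\tag{II}$$
Their *Lyapunov versions* use $G_\Delta$ in place of $W_\Delta(T)$.

### B. Saturation of the Reachable Volume

**Definition 1 (Saturation Ratio).** For a controlling set $\Delta$, let
$$R_\Delta(T)\equiv\det W_\Delta(T)/\det G_\Delta.$$

This ratio increases from $0$ to $1$. Its square root is the fraction of the infinite-horizon reachable volume that is available by time $T$.

**Definition 2 (Spectral Delay).** Let
$$D(\omega)\equiv\sum_{j=1}^n\frac{2a_j}{|i\omega-\lambda_j|^2},\qquad\tau\equiv\max_{\omega\in\mathbb R}D(\omega).$$

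For real eigenvalues, $\tau=D(0)=-2\,\mathrm{tr}(A^{-1})$. In general,
$$2n\alpha^2/\max_j|\lambda_j|^2\le\alpha\tau\le2n.$$
Hence, $\alpha\tau$ is of order $n$ whenever the eigenvalues stay in a fixed compact subset of the open left half-plane.

### C. Lossless Systems and Wiener–Hopf Determinants

We recall a standard construction; see, e.g., [13]. Let $(A,B)$ be controllable, where $B\in\mathbb R^{n\times k}$ is arbitrary, and define $W$, $G$ and $R$ as above. Set $M\equiv G^{-1/2}AG^{1/2}$ and $N\equiv G^{-1/2}B$. The Lyapunov equation becomes
$$M+M^\top+NN^\top=0.\tag{1}$$
Therefore, $(\mathcal Ox)(t)\equiv N^\top e^{M^\top t}x$ and $(\mathcal O'x)(t)\equiv N^\top e^{Mt}x$ are isometries from $\mathbb C^n$ into $L^2(0,\infty;\mathbb C^k)$. Moreover,
$$G^{-1/2}W(T)G^{-1/2}=\mathcal O^*P_T\mathcal O=I-e^{MT}e^{M^\top T}.\tag{2}$$
Define
$$\Phi(s)\equiv N^\top(sI-M^\top)^{-1},\qquad\Theta(s)\equiv I-\Phi(s)N,$$
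$$\beta_j(s)\equiv\frac{s-\lambda_j}{s+\bar\lambda_j},\qquad\beta\equiv\prod_{j=1}^n\beta_j.$$
The impulse response of $\Theta-I$ is $h(t)\equiv-N^\top e^{M^\top t}N$. Let $\mathcal H_T$ be the operator on $L^2(0,\infty;\mathbb C^k)$ with kernel $h(T+t+t')$.

**Proposition 1.** The following identities hold:
$$I-\Theta(s)\Theta(z)^*=(s+\bar z)\Phi(s)\Phi(z)^*,\qquad\det\Theta=1/\beta,\tag{3}$$
$$\|\mathcal H_T\|=\|e^{MT}\|,\qquad R(T)=\det(I-\mathcal H_T^*\mathcal H_T).\tag{4}$$

*Proof.* For the first identity, expand the product, substitute $N=(\bar zI-M)\Phi(z)^*$ and $N^\top=\Phi(s)(sI-M^\top)$ in the linear terms, and use (1). Also by (1),
$$\det\Theta(s)=\frac{\det(sI-M^\top-NN^\top)}{\det(sI-M^\top)}=\frac{\det(sI+M)}{\det(sI-M)}=\frac1{\beta(s)}.$$
Finally, $\mathcal H_T=-\mathcal Oe^{M^\top T}\mathcal O'^*$, which with (2) gives (4). ∎

In particular, $\Theta$ is unitary on the imaginary axis. In the left half-plane, all its singular values are at least one.

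We also use the following consequence of the continuous Borodin–Okounkov identity of Basor and Chen.

**Fact 1 ([14]).** Let $\ell:\mathbb R\to\mathbb C$ be continuous and exponentially decaying, and suppose that $f(\omega)\equiv\int\ell(t)e^{i\omega t}dt$ is non-negative and integrable. Regard $e^f$ as a Fourier multiplier on $L^2(\mathbb R)$. Then, on $L^2(0,T)$, the operator $P_Te^fP_T$ is the identity plus a positive trace-class operator, and
$$\log\det(P_Te^fP_T)\le T\ell(0)+\int_0^\infty t|\ell(t)|^2dt.$$

Indeed, by (1.3) and (1.9)–(1.12) of [14], the left side equals the right side plus the log-determinant of a compression of $VV^*$. Here $V$ is a Wiener–Hopf operator with a unimodular symbol, so this last term is non-positive.

## III. Horizon Bounds for Arbitrary Stable Networks

We first turn growth bounds for $\Theta$ into sufficient horizons. Then, we complement these with a necessary horizon.

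### A. An Auxiliary Decay Estimate

For $\delta>0$, let $\varphi(\delta)\equiv\frac43\delta^{3/2}(1+\delta)^{-1/2}$.

**Proposition 2.** Let $q,\delta>0$ and $\sigma\equiv\alpha\sqrt{\delta/(1+\delta)}$. Suppose that $\|\Theta(s)\|\,|\beta(s)|^q\le Q$ on the line $\mathrm{Re}\,s=-\sigma$. Then, for $T\ge(1+\delta)q\tau$,
$$W(T)\succeq\big(1-Q^2e^{-q\alpha\tau\varphi(\delta)}\big)G.$$

*Proof.* Feed the system $\Theta$ an input $v$ supported on $t<0$, and denote the output by $y$. The output after time $T$ is the image under $\mathcal H_T$ of the time reversal of $v$. Moreover, $e^{\sigma t}y$ is the response of the stable system $\Theta(s-\sigma)$ to $e^{\sigma t}v$, whose norm is at most $\|v\|$. Hence,
$$\|\mathcal H_T\|\le e^{-\sigma T}\sup_\omega\|\Theta(-\sigma+i\omega)\|.$$

Next, set $z_j\equiv i\omega-\lambda_j$. For $0\le r<\alpha$,
$$\mathrm{Re}\frac{z_j}{z_j^2-r^2}=\frac{a_j(|z_j|^2-r^2)}{|z_j^2-r^2|^2}\le\frac{a_j}{|z_j|^2-r^2}\le\frac{a_j}{|z_j|^2(1-r^2/\alpha^2)}.$$
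Therefore,
$$\log\frac1{|\beta(-\sigma+i\omega)|}=\sum_j\int_0^\sigma2\,\mathrm{Re}\frac{z_j}{z_j^2-r^2}\,dr\le\alpha\tau\,\mathrm{artanh}\frac\sigma\alpha.$$
Since $\mathrm{artanh}\,x\le x+x^3/(3(1-x^2))$, the right side is at most $\sigma\tau(1+\delta/3)$. It follows that $\|\mathcal H_T\|\le Qe^{-2q\sigma\tau\delta/3}$, and (2) and (4) complete the proof. ∎

### B. Sufficient and Necessary Horizons

**Theorem 1 (Saturation between $\tau/k$ and $\tau$).** Let Assumption 1 hold.

(a) For every actuator set $\Delta$, every $\delta>0$ and every $T\ge(1+\delta)\tau$,
$$W_\Delta(T)\succeq\big(1-e^{-\alpha\tau\varphi(\delta)}\big)G_\Delta.$$
In particular, if $\Delta$ is controlling, then $R_\Delta(T)\ge1-ne^{-\alpha\tau\varphi(\delta)}$.

(b) For every controlling set $\Delta$ of $k$ actuators, every $\delta\in(0,1)$ and every $T\le(1-\delta)\tau/k$,
$$R_\Delta(T)\le\exp\Big(-\frac8{243}\,\frac{\delta^3(\alpha\tau)^2}k\Big).$$

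*Proof.* We first prove (a). In the left half-plane, the singular values of $\Theta$ are at least one, so $\|\Theta\|\le|\det\Theta|=1/|\beta|$. Thus, Proposition 2 applies with $q=Q=1$. If $\Delta$ is not controlling, apply this to the input matrix $[B_\Delta,\ \epsilon I]$ and let $\epsilon\to0$.

To prove (b), choose $\omega_0$ with $D(\omega_0)=\tau$. For $m,\sigma>0$, define
$$\ell(t)\equiv m(1+\sigma|t|)e^{-\sigma|t|-i\omega_0t}.$$
Its transform is $f(\omega)=4m\sigma^3/(\sigma^2+(\omega-\omega_0)^2)^2$, and
$$\int f\,\frac{d\omega}{2\pi}=m,\qquad\int(\omega-\omega_0)^2f\,\frac{d\omega}{2\pi}=m\sigma^2,\qquad\int_0^\infty t|\ell|^2dt=\frac{9m^2}{8\sigma^2}.\tag{5}$$

Let $L(s)\equiv\int_0^\infty\ell(t)e^{st}dt$, and define on $L^2(\mathbb R;\mathbb C^k)$
$$(\mathcal Ly)(t)\equiv\int_0^\infty\ell(t')y(t+t')\,dt'.$$
This is the Fourier multiplier $L(i\omega)$, and $2\,\mathrm{Re}\,L(i\omega)=f(\omega)$. Extend $\mathcal Ox$ by zero to $t<0$. The values of $\mathcal Ly$ on $t\ge0$ depend only on those of $y$ on $t\ge0$, and there $\mathcal L\mathcal Ox=\mathcal OL(M^\top)x$. Hence,
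$$P_Te^{\mathcal L}\mathcal O=P_T\mathcal O\,e^{L(M^\top)}.\tag{6}$$

We now compare the Gram determinants of the two sides of (6). By (2), that of the right side is
$$R_\Delta(T)\exp\Big(2\,\mathrm{Re}\sum_jL(\lambda_j)\Big).$$
That of the left side is the product of the $n$ largest eigenvalues of
$$P_Te^{\mathcal L}\mathcal O\mathcal O^*e^{\mathcal L^*}P_T\preceq(P_Te^fP_T)\otimes I_k.$$
The operator on the right dominates the identity of $L^2(0,T;\mathbb C^k)$, so this product is at most $\det(P_Te^fP_T)^k$. Fact 1 and (5) give
$$\log R_\Delta(T)\le kmT+\frac{9km^2}{8\sigma^2}-2\,\mathrm{Re}\sum_jL(\lambda_j).\tag{7}$$

It remains to bound the last sum. The function $p(x)=a/(a^2+x^2)$ satisfies $p''\ge-2p/a^2$. Therefore, $D''\ge-2\tau/\alpha^2$, and since $D'(\omega_0)=0$,
$$D(\omega)\ge\tau\big(1-(\omega-\omega_0)^2/\alpha^2\big).$$
The Poisson formula for the bounded harmonic function $\mathrm{Re}\,L$, together with (5), yields
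$$2\,\mathrm{Re}\sum_jL(\lambda_j)=\int fD\,\frac{d\omega}{2\pi}\ge m\tau(1-\sigma^2/\alpha^2).$$
Substituting in (7), we obtain
$$\log R_\Delta(T)\le-m\tau(\delta-\sigma^2/\alpha^2)+\frac{9km^2}{8\sigma^2}.$$
The choice $\sigma^2=\alpha^2\delta/3$ and $m=8\alpha^2\tau\delta^2/(81k)$ proves (b). ∎

Thus, a single controlling actuator has a sharp threshold at $\tau$ whenever $\log n=o(\alpha\tau)$. For example, let $-A$ be the identity plus the Laplacian of an undirected path, and actuate one end. Then
$$\tau=\sum_{j=0}^{n-1}\frac{2}{3-2\cos(\pi j/n)}=\frac{2n}{\sqrt5}+O(1).$$
Here $\|G_\Delta-W_\Delta(T)\|\le e^{-2T}\|G_\Delta\|$. Nevertheless, at $T=0.8n$ the Lyapunov Gramian still overstates the volume by a factor $e^{\Omega(n^2)}$.

**Corollary 1 (Validity of the Lyapunov Versions).** Let $T\ge(1+\delta)\tau$ with $\delta>0$, and set $\gamma\equiv-n\log(1-e^{-\alpha\tau\varphi(\delta)})$. A solution of the Lyapunov version of (I) meets the finite-horizon bound $E+\gamma$, and has no more actuators than any set feasible for (I). A solution of the Lyapunov version of (II) is within $\gamma$ of the optimal value of (II).

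*Proof.* By Theorem 1(a), $0\le\log\det W_\Delta(T)^{-1}-\log\det G_\Delta^{-1}\le\gamma$ for all controlling $\Delta$. ∎

The same error bound holds for all sets after adding $\epsilon I$ to both Gramians, as the algorithms of [1] do. The Appendix shows that $\tau$ cannot be replaced by a smaller fixed multiple of $\tau$, even for (II) with $k=2$.

## IV. The Exact Horizon for Randomly Rotated Networks

We now show that the necessary horizon $\tau/k$ is typically sufficient. We first give a deterministic condition under which the $k$ singular values of $\Theta$ are comparable. Then, we verify it for random networks and derive the threshold and its profile.

### A. An Auxiliary Balance Condition

In this section, $n\ge3$ and the eigenvalues of $A$ are distinct. Choose unit vectors $w_j$ with $A^\top w_j=\lambda_jw_j$, real for real eigenvalues and conjugate for conjugate ones. Let $v_j$ be the dual basis, so that $v_j^\top w_l$ is $1$ if $j=l$ and $0$ otherwise. Set
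$$\kappa\equiv\max_j\|v_j\|,\qquad\varrho\equiv\min_{j\ne l}|\beta_l(\lambda_j)|,\qquad p_j\equiv\prod_{l\ne j}|\beta_l(\lambda_j)|.$$
Thus, $\kappa$ is the largest eigenvalue condition number, and it equals one for symmetric $A$. The quantity $|\beta_l(s)|$ is the pseudo-hyperbolic distance from $s$ to $\lambda_l$, which is a metric on the open left half-plane. Hence, $\varrho\in(0,1)$ measures the separation of the eigenvalues.

For a controllable pair $(A,B)$, let $b_j\equiv B^\top w_j$ and $y_j(t)\equiv b_je^{\lambda_jt}$. In $L^2(0,\infty;\mathbb C^k)$, define
$$d_j\equiv\mathrm{dist}\big(y_j,\ \mathrm{span}\{y_l:l\ne j\}\big)/\|y_j\|.$$
These distances are the usual quantities of the moment method [9]. Finally, let
$$\Omega\equiv\{s:\mathrm{Re}\,s\le0,\ |\beta_j(s)|\ge\varrho/4\text{ for all }j\}.$$
The disc excluded around $\lambda_j$ lies in $\mathrm{Re}\,s\le-3a_j/5$. Therefore, $\Omega$ contains the strip $-\alpha/2\le\mathrm{Re}\,s\le0$.

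**Proposition 3 (Balance).** If $K\ge1$ and $d_j\ge p_j^{1/k}/K$ for all $j$, then
$$\|\Theta(s)\|\,|\beta(s)|^{1/k}\le12kK/\varrho\qquad\text{for all }s\in\Omega.$$

*Proof.* We first compute the residues of $\Theta$. The isometry $\mathcal O$ maps the eigenvector $G^{1/2}w_j$ of $M^\top$ to $y_j$. Hence, the corresponding spectral projector has norm $1/d_j$. Write it as $xx'^*/d_j$, where $x$ and $x'$ are unit eigenvectors of $M^\top$ and $M$. By (1), $\|N^\top x\|^2=\|N^\top x'\|^2=2a_j$. Thus, the residue of $\Theta$ at $\lambda_j$ has norm $2a_j/d_j$, that is,
$$\|(\beta_j\Theta)(\lambda_j)\|=1/d_j.\tag{8}$$

Let $\psi\equiv\|\Theta\|\,|\beta|^{1/k}$, $\mu\equiv\sup_\Omega\psi$ and $r\equiv\varrho/4$. We may assume that $\mu>1$. The function $\log\psi$ is subharmonic in the left half-plane away from the eigenvalues, and it vanishes on the imaginary axis and at infinity. By the maximum principle, $\mu$ is attained on a circle $|\beta_j|=r$.

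By the triangle inequality, $|\beta_l|\ge2r$ on the disc $|\beta_j|\le2r$ for every $l\ne j$. Consequently, the boundary of this disc lies in $\Omega$, and $\beta/\beta_j$ has a holomorphic $k$-th root on the disc. In the coordinate $z=\beta_j(s)$, write
$$\Theta\cdot(\beta/\beta_j)^{1/k}=C/z+F(z),$$
where $F$ is holomorphic. By (8), $\|C\|=p_j^{1/k}/d_j\le K$.

On $|z|=2r$, we have $\|F\|\le\mu(2r)^{-1/k}+K/(2r)$, and so the same bound holds inside. Evaluating $\psi$ at its maximizer on $|z|=r$ gives
$$\mu\le r^{1/k}\Big(\frac Kr+\frac{\mu}{(2r)^{1/k}}+\frac K{2r}\Big)\le2^{-1/k}\mu+\frac{3K}{2r}.$$
Since $1-2^{-1/k}\ge1/(2k)$, we conclude that $\mu\le3kK/r$. ∎

The next proposition shows that the hypothesis holds unless some $b_j$ is almost orthogonal to one direction determined by the other modes.

**Proposition 4.** For each $j$ there is a unit vector $\xi_j\in\mathbb C^k$, depending only on the eigenvalues and on the $b_l$ with $\lambda_l\notin\{\lambda_j,\bar\lambda_j\}$, such that
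$$d_j\ge\varrho\,p_j^{1/k}\,|\xi_j^*b_j|/\|b_j\|.$$

*Proof.* Let $\mathcal J\equiv\{l:\lambda_l\notin\{\lambda_j,\bar\lambda_j\}\}$ and $\mathcal Y\equiv\mathrm{span}\{y_l:l\in\mathcal J\}$. The corresponding invariant subspace of $M^\top$ has a real orthonormal basis, which we collect in a matrix $V$. The pair $(V^\top MV,V^\top N)$ satisfies (1). Denote its objects from Section II-C by $\mathcal O_0$, $\Phi_0$ and $\Theta_0$. The range of $\mathcal O_0$ is $\mathcal Y$.

For $b\in\mathbb C^k$, we have $\mathcal O_0^*(be^{\lambda_jt})=\Phi_0(-\bar\lambda_j)^*b$. Therefore, by (3),
$$2a_j\,\mathrm{dist}(be^{\lambda_jt},\mathcal Y)^2=b^*Sb,\qquad S\equiv\Theta_0(-\bar\lambda_j)\Theta_0(-\bar\lambda_j)^*.$$
This formula shows that $S$ depends only on $\mathcal Y$ and $\lambda_j$. Also by (3),
$$\det S=\prod_{l\in\mathcal J}|\beta_l(\lambda_j)|^2\ge p_j^2.$$
Let $\xi_j$ be a unit eigenvector for the largest eigenvalue of $S$, which is at least $p_j^{2/k}$. Then
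$$\mathrm{dist}(y_j,\mathcal Y)/\|y_j\|\ge p_j^{1/k}|\xi_j^*b_j|/\|b_j\|.$$
This proves the claim when $\lambda_j$ is real.

Otherwise, let $\lambda_{j'}=\bar\lambda_j$. Since $M+M^\top\preceq0$, the Cayley transform $\beta_{j'}(M^\top)$ is a contraction. Acting on the span of all the $y_l$ through $\mathcal O$, it annihilates $y_{j'}$, maps $\mathcal Y$ into itself, and multiplies $y_j$ by $\beta_{j'}(\lambda_j)$. Hence, $d_j\|y_j\|\ge\varrho\,\mathrm{dist}(y_j,\mathcal Y)$. ∎

### B. The Threshold

**Assumption 2.** $A=UA_0U^\top$, where $A_0$ is a fixed real stable matrix with distinct eigenvalues, and $U$ is Haar-distributed on the orthogonal group.

The numbers $\alpha$, $\tau$, $\kappa$ and $\varrho$ are those of $A_0$, and so are not random. A diagonal $A_0$ gives a random undirected network with a prescribed spectrum.

**Fact 2 ([15, Theorem II.13]).** Let $X$ be an $n\times k$ matrix of independent standard Gaussians, with $k\le n$, and let $t>0$. With probability at least $1-2e^{-t^2/2}$, all singular values of $X$ are within $\sqrt k+t$ of $\sqrt n$.

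**Theorem 2 (Threshold at $\tau/k$).** Let Assumption 2 hold, let $1\le k\le n/16$, and set $Q\equiv\kappa n^{k+4}/\varrho^2$. With probability at least $1-3/n-2n^ke^{-n/32}$, every set $\Delta$ of $k$ actuators is controlling and satisfies
$$\|\Theta\|\,|\beta|^{1/k}\le Q\quad\text{on }\Omega.\tag{9}$$
On this event, for all such $\Delta$, all $\delta\in(0,1/3]$ and all $T\ge(1+\delta)\tau/k$,
$$W_\Delta(T)\succeq\big(1-Q^2e^{-\delta^{3/2}\alpha\tau/k}\big)G_\Delta.\tag{10}$$
Consequently, if $n\to\infty$ and $k\log Q=o(\alpha\tau)$, then for each fixed $\delta\in(0,1)$, in probability,
$$\max_{|\Delta|=k}R_\Delta\big((1-\delta)\tau/k\big)\to0,\qquad\min_{|\Delta|=k}R_\Delta\big((1+\delta)\tau/k\big)\to1.$$

*Proof.* Fix $\Delta$. The pair $(A,B_\Delta)$ is orthogonally similar to $(A_0,U^\top B_\Delta)$. Moreover, $U^\top B_\Delta$ is distributed as $X(X^\top X)^{-1/2}$, with $X$ as in Fact 2. We first consider the pair $(A_0,X)$, for which $b_j=X^\top w_j$. Almost surely no $b_j$ vanishes, and so the pair is controllable.

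Fix $j$ and let $z\equiv\mathrm{Re}\,v_j/\|\mathrm{Re}\,v_j\|$. Then $|z^\top w_j|\ge1/(2\kappa)$, while $z^\top w_l=0$ whenever $\lambda_l\notin\{\lambda_j,\bar\lambda_j\}$. Condition on $(I-zz^\top)X$. This fixes $\xi_j$ and leaves $g\equiv X^\top z$ standard Gaussian, with
$$\xi_j^*b_j=(z^\top w_j)\,\xi_j^*g+\text{constant}.$$
The real or the imaginary part of $\xi_j^*g$ has variance at least $1/2$, and hence density at most $1/\sqrt\pi$. Therefore,
$$\mathbb P(|\xi_j^*b_j|\le t)\le4\kappa t/\sqrt\pi\le3\kappa t.$$

Take $t=1/(\kappa n^{k+2})$. Except with probability $3n^{-k-1}+2e^{-n/32}$, all $|\xi_j^*b_j|$ exceed $t$, and the singular values of $X$ lie in $[\sqrt n/2,3\sqrt n/2]$. In that case $\|b_j\|\le3\sqrt n/2$. Passing to $X(X^\top X)^{-1/2}$ multiplies every $y_j$ by one matrix of condition number at most $3$, which changes each $d_j$ by a factor of at most $3$.

By Proposition 4, the hypothesis of Proposition 3 then holds for $(A,B_\Delta)$ with $K=9\sqrt n/(2\varrho t)$. Since $n\ge16k$,
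$$12kK/\varrho=54k\kappa n^{k+5/2}/\varrho^2\le Q.$$
A union bound over at most $n^k$ sets proves (9).

For $\delta\le1/3$, the line in Proposition 2 lies in $\Omega$, and $\varphi(\delta)\ge\delta^{3/2}$. This gives (10).

Finally, $k\log Q=o(\alpha\tau)$ and $\alpha\tau\le2n$ imply $k^2\log n=o(n)$, so the failure probability tends to zero. The two limits follow from Theorem 1(b), from (10), and from the monotonicity of $R_\Delta$. ∎

For eigenvalues in a fixed compact subset of the open left half-plane, and $\kappa/\varrho$ polynomial in $n$, the threshold is thus sharp for all $k=o(\sqrt{n/\log n})$. For such eigenvalues and fixed $k$, it suffices that $\kappa/\varrho=e^{o(n)}$.

### C. The Profile of the Transition

Let $\mathcal A_x$ be the operator on $L^2(0,\infty)$ with kernel $\mathrm{Ai}(x+t+t')$. The Tracy–Widom law [16] is the continuous, strictly positive distribution function $F_2(x)\equiv\det(I-\mathcal A_x^2)$.

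**Theorem 3 (Tracy–Widom Profile).** Fix $k$, and let Assumption 2 hold for a sequence of matrices $A_0$ with real eigenvalues and $n\to\infty$. Set
$$\nu\equiv\Big(\frac2k\sum_{j=1}^na_j^{-3}\Big)^{1/3},$$
and suppose that $\log(n\kappa/\varrho)=o(\alpha\nu)$. Then, in probability,
$$\max_{|\Delta|=k}\ \sup_{T>0}\ \Big|R_\Delta(T)-F_2\Big(\frac{T-\tau/k}\nu\Big)^k\Big|\to0.$$

*Proof.* By Theorem 2, it suffices to treat an arbitrary deterministic sequence of pairs that satisfy (9), where $1\le\log Q=o(\alpha\nu)$. Since $R$ is monotone and $F_2^k$ is a continuous distribution function, it suffices to show that $R(\tau/k+x\nu)\to F_2(x)^k$ for each fixed $x$. This horizon is eventually positive, because $\tau/(k\nu)\ge(\alpha\nu)^2\to\infty$. We first extract a scalar factor from $\Theta$, and then compute the limit of $h$.

On the plane cut along the real half-lines $|s|\ge\alpha$, define
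$$\vartheta(s)\equiv\exp\Big(-\frac2k\sum_j\mathrm{artanh}\frac s{a_j}\Big),\qquad Y\equiv\Theta/\vartheta.$$
Then $|\vartheta|=|\beta|^{-1/k}$. By (3), $|\det Y|=1$ and $Y(s)Y(-\bar s)^*=I$. In particular, $Y$ is unitary on the imaginary axis.

By (9), $\|Y\|\le Q$ on the strip $-\alpha/2\le\mathrm{Re}\,s\le0$. The same holds on the rays $\arg(-s)=\pm\pi/3$, where $|\beta_j|^2\ge1/3$. The three-lines theorem gives $\|Y(s)\|\le Q^{2|\mathrm{Re}\,s|/\alpha}$ on the strip. Therefore,
$$\|Y(s)\|\le Q^{2|s|/\alpha}\quad\text{on the strip and on both rays.}\tag{11}$$
By reflection and $\|Y^{-1}\|\le\|Y\|^{k-1}$, we obtain $\|Y\|\le e$ on the disc $|s|\le\alpha/(2k\log Q)$. The product of its radius and $\nu$ tends to infinity. Hence, by the Schwarz lemma,
$$Y(-\zeta/\nu)-Y(0)\to0\quad\text{locally uniformly in }\zeta.\tag{12}$$

Now, let $\Gamma$ consist of the rays $\{\arg\zeta=\pm\pi/3,\ |\zeta|\ge1\}$ and the segment that joins them, oriented upwards. On $\Gamma$ we have $\mathrm{Re}\,\zeta\ge1/2$. For large $n$ and all $y\ge x$, Laplace inversion along $s=-\zeta/\nu$ gives
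$$\nu\,h(\tau/k+\nu y)=\frac1{2\pi i}\int_\Gamma Y(-\zeta/\nu)\,e^{g(\zeta)-y\zeta}\,d\zeta,\tag{13}$$
where
$$g(\zeta)\equiv\frac2k\sum_j\Big(\mathrm{artanh}\frac\zeta{\nu a_j}-\frac\zeta{\nu a_j}\Big).$$
Since $\alpha\nu\to\infty$, Taylor expansion shows that $g(\zeta)\to\zeta^3/3$ locally uniformly.

To bound the tails, let $z=\rho e^{\pm i\pi/3}$. Then
$$\mathrm{Re}(\mathrm{artanh}\,z-z)=-\int_0^\rho\frac{r^2(1+r^2/2)}{1+r^2+r^4}\,dr\le-\frac16\min\{\rho^3,\rho\},$$
because the integrand is at least $\frac12\min\{r^2,1\}$. Apply this with $\rho_j=|\zeta|/(\nu a_j)$, for which $\rho_j\le|\zeta|/(\alpha\nu)$ and $\frac2k\sum_j\rho_j^3=|\zeta|^3$. On the rays, we obtain
$$\mathrm{Re}\,g(\zeta)\le-\tfrac16\min\{|\zeta|^3,(\alpha\nu)^2|\zeta|\}.$$
By (11), eventually $\|Y(-\zeta/\nu)\|\le e^{|\zeta|}$ on $\Gamma$. Thus, for large $n$, the integrand of (13) is bounded on the rays by
$$e^{-(y-x)/2}\max\big\{e^{-|\zeta|^3/6+(|x|+1)|\zeta|},\ e^{-|\zeta|}\big\}.$$
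Recall that $\mathrm{Ai}(y)=\frac1{2\pi i}\int_\Gamma e^{\zeta^3/3-y\zeta}d\zeta$. Dominated convergence and (12) now yield
$$\sup_{y\ge x}\,e^{(y-x)/2}\,\big\|\nu\,Y(0)^*h(\tau/k+\nu y)-\mathrm{Ai}(y)I_k\big\|\to0.$$

Consequently, after rescaling time by $\nu$, the operator $Y(0)^*\mathcal H_{\tau/k+x\nu}$ converges to $\mathcal A_x\otimes I_k$ in Hilbert–Schmidt norm. Since $Y(0)$ is unitary and the Fredholm determinant is continuous in trace norm, (4) gives $R(\tau/k+x\nu)\to F_2(x)^k$. ∎

For example, take $A_0$ diagonal, with eigenvalues equally spaced in $[-2,-1]$. Then the transition occurs at $(2\log2)n/k+O(1)$, and its width is $\nu\sim(3n/(4k))^{1/3}$.

For $k=1$, the function $Y$ is constant. The conclusion then holds for every controllable single-input pair with real eigenvalues and $\alpha\nu\to\infty$, and the contour argument is essentially that of [12]. For $k\ge2$, Propositions 3 and 4 are what reduce the problem to this scalar computation.

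**Corollary 2 (Lyapunov Selection within the Transition).** Under the assumptions of Theorem 3, let $\hat\Delta$ solve the Lyapunov version of (II). For each fixed $x\in\mathbb R$, uniformly over $T\ge\tau/k+x\nu$,
$$\det W_{\hat\Delta}(T)\Big/\max_{|\Delta|\le k}\det W_\Delta(T)\to1\quad\text{in probability.}$$

*Proof.* Adding an actuator to a controlling set strictly increases both determinants, so both optima have exactly $k$ actuators. The displayed ratio is therefore at least $\min_{|\Delta|=k}R_\Delta(T)/\max_{|\Delta|=k}R_\Delta(T)$. This tends to one uniformly, by Theorem 3 and $F_2(x)>0$. ∎

## V. Concluding Remarks

We studied the horizon beyond which Lyapunov Gramians give the correct reachable volume. For every stable network, $k$ controlling actuators saturate between $\tau/k$ and $\tau$, up to the error terms of Theorem 1. For randomly rotated networks, under the conditions of Theorems 2 and 3, the threshold is $\tau/k$ and, for real eigenvalues, the profile is $F_2^k$.

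Two questions remain open. The first is which sparse topologies share the threshold $\tau/k$, since the networks of Assumption 2 are dense. The second is whether, in random networks, Lyapunov Gramians still rank the actuator sets nearly correctly well below $\tau/k$, where the volumes they predict are wrong.

## Appendix: Lyapunov Gramians Can Select the Wrong Pair before Time $\tau$

**Proposition 5.** Fix $\delta\in(0,1/2)$. For every sufficiently large even $n$, there is a weighted directed path with $\alpha=1$ and $\tau=2n$ for which the Lyapunov version of (II) with $k=2$ has a unique solution $\hat\Delta$, and at $T=(1-\delta)\tau$,
$$\det W_{\hat\Delta}(T)\le e^{-\delta^3n^2/8}\max_{|\Delta|\le2}\det W_\Delta(T).$$

*Proof.* Let $J_q$ be the $q\times q$ matrix with $-1$ on the diagonal, $1$ on the subdiagonal, and zeros elsewhere. Its spectral delay is $2q$. Let $V_q(T)$ be the Gramian determinant of $J_q$ actuated at its first state, and set $r_q\equiv V_q(T)/V_q(\infty)$.

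Write $n=2m$ and take $A=C^{-1}J_nC$, where $C=\mathrm{diag}(c_1,\dots,c_n)\succ0$. A set is controlling exactly when it contains state $1$. In the coordinates $Cx$, the system matrix is $J_n$ and actuator $j$ has gain $c_j$. This change of coordinates multiplies all Gramian determinants by the same number, so we compute them there.

Set $c_j=1$ for $j\notin\{m+1,n\}$. Actuator $j$ affects only the states $j,\dots,n$. Hence, for $j\in\{m+1,n\}$, as $c_j\to\infty$,
$$\det W_{\{1,j\}}(T)=c_j^{2(n-j+1)}\big(V_{j-1}(T)V_{n-j+1}(T)+o(1)\big),$$
and the same holds for $T=\infty$. For fixed $n$, let $c_{m+1},c_n\to\infty$ subject to
$$c_n^2V_{n-1}(\infty)V_1(\infty)=2c_{m+1}^{2m}V_m(\infty)^2.$$
The determinants of all other controlling sets of at most two actuators stay constant. Therefore, eventually $\hat\Delta=\{1,n\}$, while
$$\frac{\det W_{\{1,n\}}(T)}{\det W_{\{1,m+1\}}(T)}\to\frac{2r_{n-1}r_1}{r_m^2}.$$

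Now, $T=(2-2\delta)\,2m$ with $2-2\delta>1$, so Theorem 1(a) gives $r_m\to1$ as $n\to\infty$. Theorem 1(b) gives
$$r_{n-1}\le\exp\big(-(32/243-o(1))\,\delta^3n^2\big).$$
Since $r_1\le1$ and $32/243>1/8$, the claim follows by taking first $n$, and then the two gains, sufficiently large. ∎
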